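# MINIMIZING THE NUMBER OF TARDY JOBS ON A SINGLE MACHINE WITH FEW TOPS: THE ROLE OF THE PROCESSING TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-preemptive scheduling of $n$ jobs with integer release dates, due dates and processing times on one machine. A top is a job whose execution window includes no other window strictly at both ends. We ask whether the problem becomes easy when the number $m$ of tops is fixed. We show that the weighted number of tardy jobs can be minimized in time $n^{O(m\,p_{\max})}$, where $p_{\max}$ is the largest processing time. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(p_{\max})$, even for deciding feasibility with one top. With one top and three distinct processing times, feasibility is strongly NP-complete. With two distinct processing times of any magnitude, the unweighted number of tardy jobs can be minimized in time $n^{O(m)}$.

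**Keywords.** Single machine scheduling, tardy jobs, tops and pyramids, dominance conditions, parameterized complexity.

**Mathematics Subject Classification.** 90B35, 68Q27, 90C39.

## 1. Introduction

A set $V$ of $n\ge 2$ jobs has to be processed on one machine without preemption. Job $j$ has a processing time $p_j\ge1$, an execution window $[r_j,d_j]$ and a weight $w_j\ge0$, all data being integers. It starts at a time $s_j\ge r_j$, and it is late ($U_j=1$) if $s_j+p_j>d_j$. Problem $1|r_j|\sum w_jU_j$ asks for a schedule of minimum late weight. The *feasibility problem* asks whether all jobs can be on time. We write $p_{\max}=\max_j p_j$ and $p(X)=\sum_{j\in X}p_j$.

Erschler *et al.* [9] describe an instance by its *tops*, the jobs with innermost windows, and by the *pyramid* of windows that surround each top. Briand and Ourari [3] use this description to compute bounds for $1|r_j|\sum U_j$. Their integer program has only two time variables per top, and essentially decides between which tops each other job is placed. It is thus natural to ask whether the number $m$ of tops measures the difficulty of an instance. *Is the problem easy when $m$ is fixed?*

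The classical reduction from Partition [14] uses one top, but it needs exponentially large processing times with many distinct values. Reductions that use small numbers [8, 11] need an unbounded number of tops. This paper treats the situation in between, and proves three results.

- $1|r_j|\sum w_jU_j$ can be solved in time $n^{O(m\,p_{\max})}$ (Theorem 5.1). This is polynomial when $m$ and $p_{\max}$ are fixed, whatever the dates and weights.
- With one top and processing times in $\{2,3,p_{\max}\}$, feasibility is strongly NP-complete, and W[1]-hard for the parameter $p_{\max}$. Under the Exponential Time Hypothesis (ETH), no algorithm has exponent $o(p_{\max})$ (Theorem 6.1).
- With two distinct processing times, $1|r_j|\sum U_j$ can be solved in time $n^{O(m)}$ (Theorem 7.1).

In both algorithms, $m$ can be replaced by the least number $\tau\le m$ of time points that meet every window. Running times count arithmetic operations.

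Section 2 compares these results with the literature. Section 3 turns schedules into assignments, and Section 4 proves a dominance theorem for assignments. The dynamic program of Section 5 rests on this theorem. Section 6 gives the lower bound, and Section 7 deals with two processing times.

## 2. Related works

Problem $1|r_j|\sum U_j$ is polynomial when release and due dates are agreeable [12]. It is also polynomial, even with weights, when all processing times are equal [1]. Sgall [17] showed that feasibility is polynomial for processing times in $\{1,q\}$, and asked about minimizing $\sum U_j$ with bounded processing times. Elffers and de Weerdt [8] then proved that feasibility is NP-complete for any two fixed, distinct processing times greater than 1. Hence, unless P = NP, neither of our two cases remains polynomial when $\tau$ is unbounded.

The closest algorithms are those of Kaul, Mnich and Molter [11]. They solve $1|r_j|\sum w_jU_j$ in pseudo-polynomial time when the number of distinct release dates, or of distinct due dates, is fixed. They also show that the unweighted problem is fixed-parameter tractable for either number combined with the number of distinct processing times. Both numbers are at least $\tau$, and both can equal $n$ when there is one top. For bounded processing times, Theorem 5.1 therefore extends polynomial solvability to a much larger class. Theorem 6.1 shows that neither of these two results of [11] carries over to that class, unless P = NP.

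Mallem, Hanen and Munier Kordon [15] prove that feasibility is fixed-parameter tractable for the *proper level*, which is the size of a largest pyramid. Here the pyramids are few, but their size is unrestricted. To our knowledge, the effect of the processing times for a fixed number of tops has not been studied before.

Several of our tools come from earlier work. The assignments of Section 3 are those of [3, 4, 9], with time points in place of tops. The jobs that overlap given dates are enumerated as in [11]. Exchanges of job sets of equal total length are used for parallel machines by Mnich and Wiese [16] and by Bringmann *et al.* [5]. In those works, one job order serves for all machines. Here the orders of the release dates and of the due dates are unrelated, and the exchange is used to interleave them. Finally, the counter game of Section 6 is a variant of the non-decreasing counter machines of Bodlaender *et al.* [2], and nested windows already link distant parts of a schedule in [8].

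## 3. Tops, frames and assignments

Late jobs can be put at the end of the schedule, so we only schedule the on-time jobs. We may assume that each of them starts as early as their sequence allows. Starting times are then integers.

**Definition 3.1** ([3, 9]). A job $t$ is a *top* if no job $j$ satisfies $r_t<r_j$ and $d_j<d_t$. Its *pyramid* consists of the jobs $j$ with $r_j<r_t$ and $d_t<d_j$.

Let $\theta_1<\dots<\theta_\tau$ be a smallest set of integers that meets every window. The usual greedy rule finds one. Every window includes the window of some top, so $\tau\le m$. Let $u(j)$ and $v(j)$ be the first and the last index $k$ such that $\theta_k\in[r_j,d_j]$.

**Definition 3.2.** A job *straddles* $\theta_k$ if $s_j<\theta_k<s_j+p_j$. A *frame* is a set of jobs with integer starting times that run inside their windows, do not overlap, and each straddle some $\theta_k$.

The straddling jobs of a schedule form its frame. There are at most $(np_{\max})^\tau$ frames, since each point is straddled by no job, or by one job in one of at most $p_{\max}-1$ positions.

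Fix a frame, and let $V'$ be the set of jobs outside it. Let $[\theta_k^-,\theta_k^+]$ be the execution interval of the job that straddles $\theta_k$, with $\theta_k^-=\theta_k^+=\theta_k$ if there is none. Put $\theta_0^+=-\infty$ and $\theta_{\tau+1}^-=+\infty$. For $0\le k\le\tau$, *gap* $k$ is the possibly empty interval $[\theta_k^+,\theta_{k+1}^-]$. Its length is $\ell_k=\max(0,\theta_{k+1}^--\theta_k^+)$.

For $1\le k\le\tau$ we form two lists, breaking ties once and for all:

- $A_k$ contains the jobs of $V'$ with $u(j)=k$, in non-decreasing order of $a_j=\max(0,\theta_k^--r_j)$;
- $B_k$ contains the jobs of $V'$ with $v(j)=k$, in non-decreasing order of $b_j=\max(0,d_j-\theta_k^+)$.

Each job of $V'$ thus has two *entries*, one in $A_{u(j)}$ and one in $B_{v(j)}$.

An *assignment* either declares a job $j\in V'$ late or gives it a gap $x(j)\in\{u(j)-1,\dots,v(j)\}$. The job is *held by* $A_{u(j)}$ if $x(j)=u(j)-1$, and *held by* $B_{v(j)}$ if $x(j)=v(j)$. It is *central* if $u(j)\le x(j)<v(j)$. The *load* of a prefix of a list is the total processing time of the jobs of this prefix that the list holds. The assignment is *feasible* if:

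- **(F1)** the prefix of $A_k$ (resp. $B_k$) that ends with job $j$ has load at most $a_j$ (resp. $b_j$), for all $k$ and $j$;
- **(F2)** the jobs assigned to gap $k$ have total processing time at most $\ell_k$, for all $k$.

**Lemma 3.3.** *A schedule with the given frame yields a feasible assignment with the same late jobs. Conversely, a feasible assignment yields a schedule in which the frame jobs and all assigned jobs are on time.*

*Proof.* An on-time job $j\in V'$ straddles no point and overlaps no frame job, so it runs inside some gap $k$. Its window contains only the points $\theta_{u(j)},\dots,\theta_{v(j)}$, so $u(j)-1\le k\le v(j)$. Set $x(j)=k$. Condition (F2) is clear. The jobs held by $B_k$ up to job $j$ all run inside $[\theta_k^+,\theta_k^++b_j]$, which gives (F1) for $B_k$. The case of $A_k$ is symmetric.

Conversely, fill gap $k$ as follows. From time $\theta_k^+$, run the jobs held by $B_k$ in list order, then the central jobs. Run the jobs held by $A_{k+1}$ in reverse list order, so that they end at $\theta_{k+1}^-$. Gap 0 has only this last part, and gap $\tau$ only the first. By (F2), the jobs fit in the gap without overlap.

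A job $j$ held by $B_k$ has $r_j\le\theta_k$. By (F1), $b_j>0$ and the job ends by $\theta_k^++b_j=d_j$. Jobs held by $A_{k+1}$ are symmetric. The window of a central job includes the whole gap. $\square$

## 4. A dominance theorem for assignments

We would like to build an assignment by reading the lists. The difficulty is that a job accepted at its first entry must be remembered until its second entry is read, since otherwise it could be used twice.

**Definition 4.1.** A *scan* reads all entries one at a time. Each list is read in its own order, and the lists are interleaved in any way. Given an assignment and a stage of a scan, a job is *pending on* a list $C$ if $C$ holds it, its entry in $C$ has been read, and its other entry has not.

As an example, take a top of length 2 with window $[0,2]$, and let $\theta_1=1$. Add jobs 1, 2, 3, 4 with lengths $2,3,4,4$ and windows $[-2,9]$, $[-6,5]$, $[-6,9]$, $[-6,9]$. If all jobs are on time, exactly 6 units of work precede the top. So $A_1$ holds job 1 and $B_1$ holds job 2. These jobs head the two lists, so every scan has a pending job after its first reading.

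Pending jobs are thus unavoidable. Their number can however be bounded independently of $n$. We use a folklore fact.

**Lemma 4.2.** *Any two sequences of $q$ integers from $\{1,\dots,q\}$ have non-empty subsequences with equal sums.*

*Proof.* Assume that the total of the first sequence is at most that of the second. For each of the $q+1$ prefixes of the first, take the shortest prefix of the second whose sum is at least as large. The excess lies in $\{0,\dots,q-1\}$, so two prefixes have the same excess. The segments between the corresponding prefixes have the same positive sum. $\square$

**Theorem 4.3.** *For every feasible assignment, there exist a feasible assignment with the same late jobs and a scan during which no list ever has more than $p_{\max}$ pending jobs.*

*Proof.* Among the feasible assignments with these late jobs, choose one that minimizes the sum $\Psi$ of the loads of all prefixes of all lists. We claim that, at any stage before the end of any scan, some unfinished list has fewer than $p_{\max}$ pending jobs.

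The claim implies the theorem. Indeed, we can always read the next entry of such a list. This adds at most one pending job to that list, and none to the others.

Suppose that, at some stage, every unfinished list has at least $p_{\max}$ pending jobs. Arrange the lists in the order
$$A_1,\ B_1,\ A_2,\ B_2,\ \dots,\ A_\tau,\ B_\tau .$$
For every job $j$, the list $A_{u(j)}$ precedes $B_{v(j)}$. Moreover, the unread entry of a pending job lies in an unfinished list. Hence the first unfinished list is an $A$-list and the last one is a $B$-list. So there are unfinished lists $A_k$ and $B_l$, with $k\le l$, such that all lists between them are finished.

By Lemma 4.2, there are non-empty sets $X$ of jobs pending on $A_k$ and $Y$ of jobs pending on $B_l$ with $p(X)=p(Y)$. Move $X$ from gap $k-1$ to gap $l$, and $Y$ from gap $l$ to gap $k-1$.

Let $j\in X$. The list $B_{v(j)}$ is unfinished and follows $A_k$, so $v(j)\ge l$ and the move is allowed. If $v(j)>l$, then $j$ becomes central. If $v(j)=l$, then $j$ becomes held by $B_l$, at an unread entry. Symmetrically, each job of $Y$ becomes either central or held by $A_k$ at an unread entry.

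The total of each gap is unchanged, so (F2) still holds. The list $A_k$ loses $p(X)$ units in its read part and gains at most $p(Y)=p(X)$ units in its unread part. So none of its prefix loads increases, and the load of its read part decreases. The same is true of $B_l$, and the other lists are unaffected. The new assignment is feasible and has a smaller $\Psi$, a contradiction. $\square$

## 5. A dynamic program for $1|r_j|\sum w_jU_j$

The scan given by Theorem 4.3 depends on the assignment, so the algorithm searches for both together.

**Theorem 5.1.** *Problem $1|r_j|\sum w_jU_j$ can be solved in time $n^{2\tau p_{\max}}\,(np_{\max})^{O(\tau)}$, and hence in time $n^{O(m\,p_{\max})}$.*

*Proof.* For each frame we build an acyclic graph. A node records:

- the number of entries read in each list, and the load of each read part;
- the total processing time assigned so far to each of the gaps $1,\dots,\tau-1$;
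- the set $\Pi$ of pending jobs, with $|\Pi|\le2\tau p_{\max}$.

An arc reads the next entry of some list $C$. Let $j$ be the job of this entry. The node tells whether the other entry of $j$ has been read, and there are three cases.

1. The other entry is unread. Then either $C$ holds $j$ and $j$ joins $\Pi$, or the decision on $j$ is postponed.
2. The other entry has been read and $j\in\Pi$. Then $j$ leaves $\Pi$.
3. The other entry has been read and $j\notin\Pi$. Then $j$ is held by $C$, or is made central in a gap $k$ with $u(j)\le k<v(j)$, or is declared late at cost $w_j$.

Loads and totals are updated accordingly. The arc is omitted if it violates (F1) for the prefix just read, or (F2), or the bound on $|\Pi|$.

A path from the empty node to a node where all entries are read decides each job exactly once. It therefore describes a feasible assignment, and its cost is the late weight. By Theorem 4.3, the late set of every feasible assignment occurs on such a path. By Lemma 3.3, a cheapest path over all frames gives an optimal schedule.

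Each graph has at most $(n+1)^{2\tau}(np_{\max}+1)^{3\tau}(n^{2\tau p_{\max}}+1)$ nodes, and $O(\tau^2)$ arcs leave each node. Multiplying by the number of frames gives the first bound. The second follows from $\tau\le m$ and $p_{\max}\le n^{p_{\max}}$. $\square$

Suppose that the instance is a single *perfect* pyramid in the sense of [3], so that its windows are nested. Then $A_1$ and $B_1$ can be given the same order and read alternately, with at most one pending job. The algorithm becomes a pseudo-polynomial recursion of Lawler–Moore type [13]. The hard instances of the next section consist of only three nested families around one top.

## 6. A lower bound for a single pyramid

**Theorem 6.1.** *Restrict the feasibility problem to instances with one top and processing times in $\{2,3,p_{\max}\}$. This problem is strongly NP-complete, and it is W[1]-hard for the parameter $p_{\max}$. Unless ETH fails, it cannot be solved in time $\varphi(p_{\max})\,n^{o(p_{\max})}$ for any computable function $\varphi$.*

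We reduce from Clique, which asks whether a graph has $\kappa$ pairwise adjacent vertices. Clique is NP-complete, and W[1]-hard for the parameter $\kappa$ [7]. Under ETH, it has no $\varphi(\kappa)N^{o(\kappa)}$ algorithm on graphs with $N$ vertices [6]. The reduction goes through a one-player game.

**Definition 6.2.** A *counter game* has $K$ counters, all initially 0, a bound $N\ge1$, and $G$ rounds. Round $g$ has an increment $\delta_g\in\{0,1\}$ and thresholds $\gamma_{g,i}\in\{-1,\dots,N-\delta_g\}$ for $1\le i\le K$. In round $g$, the player must pick a counter $i$ whose value is at most $\gamma_{g,i}$ and add $\delta_g$ to it. The game is won if all rounds can be played in order.

**Lemma 6.3.** *Given a graph with vertices $0,\dots,N$ and an integer $\kappa$ with $2\le\kappa\le N+1$, one can build in polynomial time a counter game with $K=2\kappa$ that can be won if and only if the graph has a clique of size $\kappa$.*

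*Proof.* Call the counters $\xi_i$ and $\bar\xi_i$ for $1\le i\le\kappa$. Thresholds that are not mentioned equal $-1$.

For each $i$, we first include $N$ rounds with increment 1 and threshold $N-1$ for $\xi_i$ and $\bar\xi_i$. After these rounds, $\xi_i$ is a freely chosen vertex and $\bar\xi_i=N-\xi_i$.

Next, take any $i<i'$ and any ordered pair $(y,y')$ of equal or non-adjacent vertices. We include a round with increment 0 and thresholds $y-1$, $N-y-1$, $y'-1$, $N-y'-1$ for $\xi_i,\bar\xi_i,\xi_{i'},\bar\xi_{i'}$ respectively. This round can be played exactly when $(\xi_i,\xi_{i'})\ne(y,y')$. So all rounds can be played exactly when $\xi_1,\dots,\xi_\kappa$ form a clique. $\square$

We now simulate a counter game. The top will have a fixed position, so that a solution amounts to the set $Z$ of jobs that precede it. Informally, each counter is carried by a short pending job, and its value is the position of the unread entry of that job. Long jobs are used to compare the two sides of the top.

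**Jobs.** Put $H=GK$ and $Q=2K+5$. There are *phases* $h=1,\dots,H+K$. For $h\le H$, phase $h=(g-1)K+i$, with $1\le i\le K$, represents counter $i$ in round $g$. Phase $h$ consists of the *steps*
$$\langle h,y\rangle=(h-1)(N+2)+y+1,\qquad 0\le y\le N+1 .$$
Each job $j$ receives two steps $\lambda_j$ and $\rho_j$, from which its release date and due date will be derived.

| Length | Created for | $\lambda_j$ | $\rho_j$ |
|---|---|---|---|
| 2 | $h\le H$, $0\le y\le N$ | $\langle h,y\rangle$ | $\langle h+K,y\rangle$ |
| 3 | $h=(g-1)K+i\le H$, $0\le y\le\gamma_{g,i}$ | $\langle h,y\rangle$ | $\langle h+K,y+\delta_g\rangle$ |
| $Q$ (two copies) | every step $t$ | $t$ | $t$ |

The jobs of the first two rows are *short*, and have *phase* $h$ and *value* $y$. The others are *long*.

For a set $Z$ of jobs, let $L_t$ (resp. $R_t$) be the total length of its short jobs with $\lambda_j\le t$ (resp. $\rho_j\le t$). Define the integer $z_t$ so that $Z$ has $t+z_t$ long jobs with $\lambda_j\le t$. For any integer $h$, let $S_h$ be the total length of the short jobs of $Z$ with phase at most $h$.

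**Checks.** For $0\le h\le H$, put
$$c_h^-=2h+\lfloor h/K\rfloor,\qquad c_h^+=2h+\lceil h/K\rceil .$$
Let $c_h^\pm=0$ for $h<0$ and $c_h^\pm=c_H^\pm$ for $h>H$. We always have $c_h^+-c_h^-\in\{0,1\}$. Since $\lceil h/K\rceil=\lfloor (h-1)/K\rfloor+1$, we also have
$$c_h^+-c_{h-1}^-=3\quad(1\le h\le H),\qquad c_h^+-c_{h-K-1}^-\le2K+4<Q\quad(1\le h\le H+K).\tag{6.1}$$

Two kinds of steps $t$ are *checked*, each with two bounds $L_t^*$ and $R_t^*$:

- *closing steps* $t=\langle h,N+1\rangle$ for $1\le h\le H+K$, with $L_t^*=c_h^+$ and $R_t^*=c_{h-K}^-$;
- *inner steps* $t=\langle h,y\rangle$ for $K<h\le H$ and $0\le y\le N$, with $L_t^*=c_{h-1}^-+1$ and $R_t^*=c_{h-K-1}^-+2-Q$.

The set $Z$ is *valid* if, at every checked step,
$$L_t+Qz_t\le L_t^*\qquad\text{and}\qquad R_t+Qz_t\ge R_t^* .\tag{6.2}$$
Note that $L_t=S_h$ and $R_t=S_{h-K}$ at the closing step of phase $h$.

**Lemma 6.4.** *A valid set exists if and only if the game can be won.*

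*Proof.* Take a winning play. For $h=(g-1)K+i\le H$, let $y_h$ be the value of counter $i$ before round $g$. Put in $Z$ one job of phase $h$ and value $y_h$: the job of length 3 if counter $i$ is picked in round $g$, and the job of length 2 otherwise. Then $c_h^-\le S_h\le c_h^+$ for all $h$. For $K<h\le H$, the job chosen in phase $h-K$ has $\rho_j=\langle h,y_h\rangle$.

Set $z_t=-1$ at the inner steps $\langle h,y\rangle$ with $y\ge y_h$. Set $z_t=0$ at all other steps and for $t=0$. These values are realized by putting in $Z$ exactly $1+z_t-z_{t-1}\in\{0,1,2\}$ long jobs of step $t$. The closing steps satisfy (6.2). For an inner step $t=\langle h,y\rangle$, there are two cases.

- If $y<y_h$, then $L_t=S_{h-1}\le L_t^*$ and $R_t\ge S_{h-K-1}\ge R_t^*$.
- If $y\ge y_h$, then $L_t=S_h\le c_{h-1}^-+3\le L_t^*+Q$ and $R_t=S_{h-K}\ge c_{h-K-1}^-+2=R_t^*+Q$.

Hence $Z$ is valid.

Conversely, let $Z$ be valid. We first prove by induction on $h\le H+K$ that
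$$S_h\le c_h^+\qquad\text{and}\qquad S_{h-K}\ge c_{h-K}^- .\tag{6.3}$$
This is trivial for $h\le0$. Let $h\ge1$, and let $t$ be the closing step of phase $h$. By induction, $S_{h-K}\le c_{h-K}^+$ and $S_h\ge S_{h-K-1}\ge c_{h-K-1}^-$. So (6.2) and (6.1) give
$$-1\le c_{h-K}^--S_{h-K}\le Qz_t\le c_h^+-S_h<Q .$$
Thus $z_t=0$, and (6.2) becomes (6.3).

It follows that $c_h^-\le S_h\le c_h^+$ for $0\le h\le H$. By (6.1), $1\le S_h-S_{h-1}\le3$ for $1\le h\le H$. Hence $Z$ contains exactly one short job of each phase $h\le H$. Call its value $y_h$. Since $S_{gK}=g(2K+1)$ for $0\le g\le G$, exactly one of the $K$ jobs chosen in each round has length 3.

Now let $K<h\le H$ and $t=\langle h,y_h\rangle$. We have $L_t=S_h\ge c_{h-1}^-+2>L_t^*$, so $z_t\le-1$. The second inequality of (6.2) then gives
$$R_t\ge c_{h-K-1}^-+2>S_{h-K-1}.$$
So the job chosen in phase $h-K$ has $\rho_j\le t$. This means that $y_h\ge y_{h-K}$, and that $y_h\ge y_{h-K}+\delta_g$ if that job has length 3 and belongs to round $g$.

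In each round, pick the counter whose job has length 3. By induction on $g$, the value of counter $i$ before round $g$ is at most $y_{(g-1)K+i}$. For the picked counter, this bound is at most $\gamma_{g,i}$, because the job of length 3 exists. So the play wins. $\square$

*Proof of Theorem 6.1.* It remains to express validity by windows. For a checked step $t$, put
$$\hat a_t=Qt+L_t^*,\qquad \hat b_t=p(\{j:\rho_j\le t\})-Qt-R_t^* .$$
Then (6.2) is equivalent to
$$p(\{j\in Z:\lambda_j\le t\})\le\hat a_t\qquad\text{and}\qquad p(\{j\notin Z:\rho_j\le t\})\le\hat b_t .\tag{6.4}$$
Clearly $\hat a_t>0$. The long jobs with $\rho_j\le t$ have total length $2Qt$, and $R_t^*\le3t$, so $\hat b_t\ge(Q-3)t>0$.

Give job $j$ the dates
$$r_j=-\min_{t\ge\lambda_j}\hat a_t,\qquad d_j=2+\min_{t\ge\rho_j}\hat b_t .$$
The minima range over checked steps, and they exist because the last step is checked. Add one job of length 2 with window $[0,2]$. Every other window includes $[0,2]$ strictly at both ends, so this job is the only top. A translation makes all dates non-negative if desired.

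Suppose that all jobs are on time, and let $Z$ be the set of those that precede the top. For a checked step $t$, the jobs of $Z$ with $\lambda_j\le t$ run inside $[-\hat a_t,0]$. The jobs outside $Z$ with $\rho_j\le t$ run inside $[2,2+\hat b_t]$. So (6.4) holds.

Conversely, let $Z$ be valid. Place its jobs backwards from time 0 in non-decreasing order of $\lambda_j$. By (6.4), job $j$ starts no earlier than $-\hat a_t$ for every checked $t\ge\lambda_j$, hence no earlier than $r_j$. Place the other non-top jobs forwards from time 2 in non-decreasing order of $\rho_j$. They meet their due dates for the same reason.

With Lemmas 6.3 and 6.4, this is a polynomial reduction from Clique. All its numbers are polynomially bounded, and $p_{\max}=Q=4\kappa+5$. Since feasibility belongs to NP, the three statements follow. $\square$

Within each row of the table, $\lambda_j$ and $\rho_j$ increase together. So the windows of the jobs of any one length are nested, as announced in Section 5.

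## 7. The case of two processing times

The reduction above uses three lengths. Unless P = NP, two lengths would not suffice for any fixed number of tops.

**Theorem 7.1.** *If all processing times belong to $\{q_1,q_2\}$, where $q_1$ and $q_2$ are part of the input, then $1|r_j|\sum U_j$ can be solved in time $n^{O(\tau)}$, and hence in time $n^{O(m)}$.*

Fix a frame, and split $V'$ into classes $s=1,2$, the jobs of class $s$ having length $q_s$. The *quotas* of class $s$ are integers in $\{0,\dots,n\}$ of three kinds:

- $f_k^s(i)$ bounds the number of its jobs held among the first $i$ entries of $A_k$;
- $g_k^s(i)$ does the same for $B_k$;
- $e_k^s$ bounds the number of its jobs in gap $k$, for $1\le k<\tau$.

We set $f_k^s(0)=g_k^s(0)=0$. An assignment is feasible if and only if it respects some quotas that satisfy
$$q_1f_k^1(i)+q_2f_k^2(i)\le a_j,\qquad q_1g_k^1(i)+q_2g_k^2(i)\le b_j,\qquad q_1e_k^1+q_2e_k^2\le\ell_k,\tag{7.1}$$
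where $j$ is the $i$-th job of the list concerned. Once the quotas are given, the two classes can be assigned independently.

Let $0\le k<l\le\tau$, $0\le i\le|A_{k+1}|$ and $0\le i'\le|B_l|$. Let $M^s(k,l,i,i')$ count the jobs $j$ of class $s$ that satisfy three conditions:

- $k<u(j)\le v(j)\le l$;
- if $u(j)=k+1$, then $j$ is among the first $i$ entries of $A_{k+1}$;
- if $v(j)=l$, then $j$ is among the first $i'$ entries of $B_l$.

**Lemma 7.2.** *Fix the quotas and an integer $\Lambda\ge0$. Class $s$ can be assigned within its quotas with at most $\Lambda$ late jobs if and only if there are integers $0=\pi_0^s\le\pi_1^s\le\dots\le\pi_\tau^s\le\Lambda$ such that, for all $k,l,i,i'$,*
$$f_{k+1}^s(i)+g_l^s(i')+\sum_{k<h<l}e_h^s+\pi_l^s-\pi_k^s\ \ge\ M^s(k,l,i,i').\tag{7.2}$$

*Proof.* We omit the superscript $s$. Build a network with a source, a sink, and a node for each job of the class, each entry and each gap. Its arcs are as follows.

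- The source is joined to each job, with capacity 1.
- Job $j$ is joined to its two entries and to the gaps $u(j),\dots,v(j)-1$, with infinite capacity.
- Entry $i$ of $A_k$ is joined to the next entry, or to gap $k-1$ if it is the last, with capacity $f_k(i)$.
- Entry $i$ of $B_k$ is joined to the next entry, or to gap $k$ if it is the last, with capacity $g_k(i)$.
- Gap $k$ is joined to the sink, with capacity $e_k$, or with infinite capacity if $k\in\{0,\tau\}$.

Integer flows correspond to assignments within the quotas. Let $n_s$ be the size of the class.

Consider a finite cut with source side $W$. Let $0=k_0<\dots<k_r=\tau$ be the gaps outside $W$. For each pair $(k,l)$ of consecutive terms of this chain, let $i$ and $i'$ be the positions of the last entries of $A_{k+1}$ and $B_l$ that lie in $W$, or 0 if there is none. The cut pays $f_{k+1}(i)$, $g_l(i')$, and $e_h$ for $k<h<l$. It also pays 1 for each job outside $W$. A job in $W$ has all its successors in $W$, so it is counted by $M(k,l,i,i')$ for one of the pairs. The capacity of the cut is therefore at least
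$$n_s-\sum_{(k,l)}\Big(M(k,l,i,i')-f_{k+1}(i)-g_l(i')-\sum_{k<h<l}e_h\Big).\tag{7.3}$$

Conversely, for any chain and any positions, some cut has capacity exactly (7.3). Its source side consists of the source, the counted jobs, the chosen prefixes, the gaps outside the chain, and all entries of the lists that lead to these gaps.

Let $D(k,l)$ be the maximum over $i,i'$ of the bracket in (7.3). By the max-flow min-cut theorem, the least number of late jobs is the maximum of $\sum D(k,l)$ over all chains from 0 to $\tau$.

Condition (7.2) says that $\pi_l-\pi_k\ge D(k,l)$. If it holds, every chain has value at most $\pi_\tau\le\Lambda$. If every chain has value at most $\Lambda$, let $\pi_l$ be the largest value of a chain from 0 to $l$. These numbers satisfy (7.2). They are non-decreasing because $D(k,k+1)\ge0$, as the choice $i=i'=0$ shows. $\square$

*Proof of Theorem 7.1.* When jobs start as early as their sequence allows, each starting time has the form $r_j+\mu q_1+\nu q_2$ with integers $0\le\mu,\nu\le n$. So only $n^{O(\tau)}$ frames have to be tried. For each of them, enumerate the numbers $e_k^s$ and the non-decreasing sequences $\pi_k^s$ in $\{0,\dots,n\}$ with $\pi_0^s=0$. There are $n^{O(\tau)}$ choices, and we keep those that satisfy the last inequality of (7.1).

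It remains to decide whether quotas $f$ and $g$ satisfying (7.1) and (7.2) exist. Take $f^1$, $-f^2$, $-g^1$ and $g^2$ as variables. Then every inequality has the form
$$\mu X-\nu Y\ge c\qquad\text{with }\mu,\nu>0,$$
where $X$ and $Y$ are two variables, each ranging over at most $n+1$ consecutive integers.

Such monotone systems are solved by a standard procedure (see [10]). Set each variable to its lower bound. While some inequality is violated, increase its variable $X$ by 1. The current vector stays below every solution: a solution has $Y^*\ge Y$, so the violated inequality forces $X^*>X$. After $O(n^2)$ increases, either a solution is reached, or some variable exceeds its upper bound and no solution exists.

Among the solvable systems, take one that minimizes $\pi_\tau^1+\pi_\tau^2$. By Lemmas 3.3 and 7.2, this sum is the least number of late jobs. Two maximum flow computations then give an optimal assignment. $\square$

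## Conclusion

A fixed number of tops makes $1|r_j|\sum U_j$ polynomial when the processing times are bounded or take two values. It does not suffice on its own, since a single pyramid with three processing times is already strongly NP-hard. The obstacle is the set of jobs that must be remembered between their two entries. Theorem 4.3 limits this set to $p_{\max}$ jobs per list, and under ETH the resulting exponent is optimal up to a constant factor for every fixed bound on $m$.

The algorithms are meant to classify the problem, and we make no claim about their practical speed. Two questions remain open. The first is whether the exponent must grow like the product $\tau p_{\max}$, since our lower bound only concerns the factor $p_{\max}$. The second is whether Theorem 7.1 extends to arbitrary weights.
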